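# Limits on Intrinsic Timescales in the Mean-Field Theory of Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random networks of rate units become arbitrarily slow near their transition to chaos, which makes recurrence a candidate explanation for the long intrinsic timescales of cortical neurons. Whether some architecture allows spiking networks to do the same has remained open. We prove upper bounds for stationary solutions of the dynamic mean-field theory that possess a spectral density, with any number of populations and any block structure. The first bound applies to arbitrary neuron models. It requires that the input spectra have a white floor, that a single neuron forgets this white noise exponentially fast, and that the neurons either distort it or receive external noise. Correlations then decay exponentially, on a timescale bounded by single-neuron quantities. For generalized linear model neurons with exponential filters and monotone nonlinearities, we obtain optimal bounds. In particular, the asymptotic timescale is at most $\tau_{\rm m}\sqrt F$, where $\tau_{\rm m}$ is the largest membrane time constant and $F$ the largest Fano factor. For leaky integrate-and-fire neurons with instantaneous synapses and no refractory period, we verify the conditions without approximating the colored noise problem. Their timescale cannot diverge while couplings, inputs, and rates stay bounded and the input spectra stay away from zero.

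## I. Introduction

The spike counts of cortical neurons remain correlated for tens to hundreds of milliseconds, and these *intrinsic timescales* grow along the cortical hierarchy [1]. They exceed membrane time constants by up to an order of magnitude, so they are often attributed to the recurrent network [2, 3]. Random networks of rate units support this view, because their timescale diverges at the transition to chaos [4].

Van Meegen and van Albada [5] examined the question for spiking neurons, using the dynamic mean-field theory (DMFT) of block-structured random networks [6]. They solved the colored noise problem for generalized linear model (GLM) neurons and approximated it for leaky integrate-and-fire (LIF) neurons. Without slow external input, their scans reached about three membrane time constants. They suggested that spiking noise might limit the timescale, and they proposed to study the effect of network architecture. Scans cannot settle either point, since the number of populations and the couplings between them are arbitrary.

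For a single population of simple units, the effect of noise is well understood. It destroys the frozen phase of asymmetric spin glasses, because a marginal loop would accumulate an infinite variance [7, 8]. This observation is also our starting point. Poisson spiking turns the transition to chaos into a crossover [9]. White noise keeps the timescale of a rate network finite, and the memory capacity computed in [10] implicitly bounds it by the ratio of voltage variance to noise intensity. The solutions in [9, 10] use a mapping to a particle in a potential, which is unavailable for general block structures and for neurons with a reset.

For LIF networks, the reported transition to a strongly fluctuating state [11] has been debated [12]. Simulations and approximations point to a smooth crossover unless synapses are very slow [13–15], whereas the Fano factor of perfect integrators does diverge at a finite coupling [15]. The self-consistent LIF spectra can be computed numerically [16, 17], but we know of no proof that their correlation time is finite.

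In this paper, we bound the timescale without solving the self-consistency equations. First, we give three conditions on an arbitrary neuron model under which the timescale is bounded independently of the number of populations and of their wiring (Theorem 1). Second, we find the optimal bounds for GLM neurons with exponential filters and monotone nonlinearities, a class that contains both GLM models simulated in [5] (Theorem 2). Third, we exclude critical slowing down for LIF neurons with instantaneous synapses and no refractory period, as long as parameters and rates are bounded and the input spectra are bounded below (Theorem 3). External Poisson input guarantees this lower bound. Without such input it is an assumption. All results concern stationary solutions of the DMFT that have a spectral density.

We begin with the model-independent bound and then treat GLM neurons and LIF neurons in turn. The longer technical steps are proved in the Appendix.

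## II. Model-Independent Limit on Intrinsic Timescales

### A. Input statistics

We consider finitely many populations, labeled by Greek superscripts that we drop where possible. In the DMFT, a neuron receives the input $\eta=\zeta+\xi$. The static part $\zeta$ is a Gaussian variable with mean $\mu$. The dynamic part $\xi$ is an independent, centered, stationary Gaussian process.

The neuron emits a spike train $x$. Its rate is $\nu_\zeta$ given $\zeta$, and $\nu=\langle\nu_\zeta\rangle$ on average. We write $x(\psi)=\int\psi(t)\,x(dt)$, $\hat\psi(\omega)=\int e^{i\omega t}\psi(t)\,dt$, and $\|Y\|=\langle|Y|^2\rangle^{1/2}$. The spectra $S_\xi$ of $\xi$ and $S_x$ of $x-\nu_\zeta$ are normalized such that $\|\xi(\psi)\|^2=\int|\hat\psi|^2S_\xi\,d\omega/2\pi$.

The self-consistency equations of [5] read

$$
\mu^\alpha=\mu^\alpha_{\rm ext}+\sum_\beta\bar g^{\alpha\beta}\nu^\beta,\qquad
\operatorname{Var}\zeta^\alpha=\sum_\beta G^{\alpha\beta}\langle(\nu_\zeta^\beta)^2\rangle, \tag{1}
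$$

$$
S_\xi^\alpha(\omega)=D^\alpha+\sum_\beta G^{\alpha\beta}S_x^\beta(\omega). \tag{2}
$$

Here $\bar g^{\alpha\beta}$ and $G^{\alpha\beta}=(g^{\alpha\beta})^2\ge0$ are the scaled mean and variance of the connectivity, and $D^\alpha\ge0$ is the noise intensity due to external Poisson input.

By a *stationary solution* we mean inputs and spike trains that satisfy Eqs. (1) and (2) and have the following properties:

- Given $\zeta$, the pair $(x,\xi)$ is stationary. Spike counts have finite second moments.
- The neuron is causal: given $\zeta$ and $\xi$, the law of the spikes up to time $t$ depends on $\xi$ only up to time $t$.
- The spectra exist as densities.

The densities may be unbounded, so power-law correlations are admitted at the outset.

### B. Output statistics

The first condition expresses that spike trains, unlike smooth rates, carry power at all frequencies.

**(A1) White floor.** There are numbers $n^\alpha,s^\alpha>0$ with

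$$
\max\Big(D^\alpha,\sum_\beta G^{\alpha\beta}n^\beta\Big)\le s^\alpha\le S_\xi^\alpha(\omega)\quad\text{for almost all }\omega.
$$

For example, if $S_x^\beta\ge n^\beta$ for all $\beta$, one can take $s^\alpha=D^\alpha+\sum_\beta G^{\alpha\beta}n^\beta$ whenever this is positive.

Under (A1) we split $\xi=w+\xi_c$ into independent Gaussian parts: white noise $w$ of intensity $s$, and colored noise $\xi_c$ with spectrum $S_c=S_\xi-s$. The neuron sees only the sum, so given $\xi$ we draw the split independently of $(x,\zeta)$.

Let $\mathcal G$ be the $\sigma$-field generated by $\zeta$ and the whole path of $\xi_c$. Let $\mathcal F_t$ contain in addition $w$ and $x$ up to time $t$. By causality, the white noise after time $t$ is independent of $\mathcal F_t$.

**(A2) Single-neuron memory.** There are $m>0$ and $B\ge1$ such that in every population, with $K^2=Bmn$,

$$
\big\|x(\psi)-\mathbb E[x(\psi)\,|\,\zeta]\big\|\le K,\qquad
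\big\|\mathbb E[x(\psi)\,|\,\mathcal F_0]-\mathbb E[x(\psi)\,|\,\mathcal G]\big\|\le Ke^{-t/m} \tag{3}
$$

for all $t\ge0$ and all complex $\psi$ supported in $[t,t+m]$ with $|\psi|\le1$.

The colored input is frozen in the second inequality. The time $m$ therefore measures how fast a single driven neuron forgets past noise, however slow its input may be. The number $B$ compares the variability of the spikes within one memory time with the floor.

For the last condition, let $W$ be the spectrum of $x-\mathbb E[x|\mathcal G]$. This is the trial-to-trial variability under frozen colored input. Let $\chi_\zeta(\omega)$ be the susceptibility, that is, the cross-spectrum of $x$ and $\xi$ given $\zeta$, divided by $S_\xi$. Put $A=\langle|\chi_\zeta|^2\rangle$. Then $sA$ is the part of $W$ that linear response explains.

**(A3) Distortion or external noise.** There is $\varepsilon\in(0,1]$ for which one of the following holds:

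- In every population, $W-sA\ge\varepsilon n$ at all frequencies where $sA\ge n/2$.
- In every population, $D\ge\varepsilon s$.

The first alternative says that a neuron which transmits a frequency well also adds noise or nonlinear distortion at that frequency.

### C. Timescale

Let $c(\tau)$ be the covariance, given $\zeta$, of the spike counts in two bins shifted by $\tau$, averaged over $\zeta$. The bins may have any length up to $m$. The asymptotic timescale $\tau_\infty$ is the infimum of all $T$ for which these covariances are $O(e^{-\tau/T})$. Throughout, $C$ denotes universal constants.

**Theorem 1.** *Every stationary solution that satisfies (A1)–(A3) obeys, in every population,*

$$
S_x\le Cn\frac{B^7}{\varepsilon^2},\qquad
|c(\tau)|\le Cmn\frac{B^7}{\varepsilon^2}\,e^{-|\tau|/T_*},\qquad
T_*=Cm\frac{B^3}{\varepsilon}. \tag{4}
$$

*In particular, $\tau_\infty\le T_*$, whatever the number of populations and the block structure.*

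The proof rests on an exact representation: as far as spectra are concerned, a nonlinear neuron is a mixture of frequency shifts, each followed by a linear filter of short memory. We obtain it from the Wiener–Itô expansion [18]. Such expansions have recently been applied to cross-correlations in spiking networks [19].

**Lemma 1.** *Let $m=1$, and let a neuron satisfy Eq. (3) with some constant $K$. There are a measure $\rho$ on a set of labels $p$, integers $k_p\ge1$, real frequencies $\Omega_p$, and functions $\chi_p$ analytic in $|\operatorname{Im}z|<1$ such that*

$$
S_x(\omega)=W(\omega)+\int k_p^{-1}|\chi_p(\omega)|^2S_c(\omega-\Omega_p)\,\rho(dp), \tag{5}
$$

$$
W\ge s\int|\chi_p|^2\,d\rho,\qquad A=\int_{k_p=1}|\chi_p|^2\,d\rho. \tag{6}
$$

*The function $W$ is analytic in the same strip. With $\chi_p^*(\omega)=\sup_{|z-\omega|\le1/2}|\chi_p(z)|$, for all real $\omega$ and $|y|\le1/2$,*

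$$
|W(\omega+iy)|+s\int\chi_p^*(\omega)^2\,\rho(dp)+\int_{\omega-1}^{\omega+1}S_x\le CK^2. \tag{7}
$$

The proof is in Appendix A.

**Proof of Theorem 1.** Rescale time such that $m=1$. In each population define

$$
(Tf)(z)=s\int k_p^{-1}a_p(z)f(z-\Omega_p)\,\rho(dp),\qquad a_p(z)=\chi_p(z)\overline{\chi_p(\bar z)}.
$$

On the real axis, $T$ preserves positivity. By Eq. (7), it also preserves bounded analytic functions on $|\operatorname{Im}z|<1/2$.

With $Q=S_\xi/s\ge1$ and $R=W-T1$, Eq. (5) reads $S_x=R+TQ$. Equation (2) becomes

$$
Q=\mathcal R+\mathcal TQ,\qquad
(\mathcal Tf)^\alpha=\frac1{s^\alpha}\sum_\beta G^{\alpha\beta}T^\beta f^\beta,\qquad
\mathcal R^\alpha=\frac1{s^\alpha}\Big(D^\alpha+\sum_\beta G^{\alpha\beta}R^\beta\Big). \tag{8}
$$

The coefficients of this linear equation depend on the solution, and we hold them fixed. By (A1) and Eq. (7), we have $|\mathcal R|\le CB$ in the strip and $\int_{\omega-1}^{\omega+1}Q\le CB$.

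We study $U_j=\sum_{i=0}^j\mathcal T^i1$, the power that builds up over $j$ synaptic steps when unit white noise is injected at each step.

*Step 1: The accumulated power is bounded on average.* Put $E=W-sA$. By Eq. (6), $E\ge s\int_{k_p\ge2}|\chi_p|^2d\rho$. On the real axis this gives $T1\le sA+E/2$ and $R\ge E/2\ge0$. For $0<\sigma\le1/2$, therefore,

$$
R-\sigma T1\ge E/4-\sigma sA.
$$

Assume the first alternative of (A3). Since $sA\le CBn$, we can choose $\sigma=\varepsilon/(CB)$ such that the right side is nonnegative wherever $sA\ge n/2$. Elsewhere it is at least $-\sigma n/2$. Hence $\mathcal R-\sigma\mathcal T1\ge-\sigma/2$, and Eq. (8) yields

$$
Q+\sigma\ge\sigma/2+\mathcal T(Q+\sigma).
$$

By induction, $U_j\le2(Q+\sigma)/\sigma$. Under the second alternative, $Q\ge\varepsilon+\mathcal TQ$, so $U_j\le Q/\varepsilon$. In both cases,

$$
\int_{\omega-1}^{\omega+1}U_j\le b:=CB^2/\varepsilon\quad\text{for all }j\text{ and }\omega. \tag{9}
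$$

*Step 2: It cannot form narrow peaks.* We move to complex frequencies, in the spirit of Combes and Thomas [20]. The essential point is that an imaginary shift costs only its square. For $|y|\le1/4$,

$$
|a_p(\omega+iy)|\le\tfrac12\big(|\chi_p(\omega+iy)|^2+|\chi_p(\omega-iy)|^2\big)\le a_p(\omega)+Cy^2\chi_p^*(\omega)^2,
$$

because the middle expression is even in $y$ and Cauchy's estimates bound its second derivative.

Let $\mathcal T_y$ be the operator on the real axis obtained from $\mathcal T$ by replacing $a_p(\omega)$ with $|a_p(\omega+iy)|$. For $f\ge0$ we then have, with a universal $C_1\ge1$,

$$
\mathcal T_yf\le\mathcal Tf+C_1By^2\sup f, \tag{10}
$$

where the supremum runs over frequencies and populations.

Set $\theta=1/(4C_1Bb)$ and $U_{j,y}=\sum_{i=0}^j\mathcal T_y^i1$, so that $|U_j(\omega+iy)|\le U_{j,y}(\omega)$. We claim that

$$
U_{j,y}\le2U_j\quad\text{for }|y|\le\theta,\qquad U_j\le2b/\theta. \tag{11}
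$$

This is clear for $j=0$. If it holds for $j$, then Eq. (10) gives

$$
U_{j+1,y}=1+\mathcal T_yU_{j,y}\le1+2\mathcal TU_j+4C_1Bb\,\theta=2U_{j+1}.
$$

The analytic function $U_{j+1}$ equals its average over a disk of radius $\theta$. Together with Eq. (9), this gives $U_{j+1}(\omega)\le(\pi\theta^2)^{-1}\cdot2\theta\cdot2b\le2b/\theta$, which closes the induction.

*Step 3: The solution contains nothing else.* Iterating Eq. (8) gives $Q=\sum_{i<j}\mathcal T^i\mathcal R+\mathcal T^jQ$. We must show that the remainder vanishes although $Q$ might be unbounded. In each population it has the form

$$
(\mathcal T^jQ)(\omega)=\int g_\gamma(\omega)\,Q^{\beta(\gamma)}(\omega-\Omega_\gamma)\,d\gamma.
$$

Here $d\gamma$ is a positive measure on chains of $j$ populations and labels, and $g_\gamma$ is a product of shifted functions $a_p$. Thus $g_\gamma$ is analytic, and $\int|g_\gamma(\omega+iy)|\,d\gamma=(\mathcal T_y^j1)(\omega)$.

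Let $I$ be an interval of length two and $I'$ its $\theta$-neighborhood. The mean value property gives

$$
\int_I\mathcal T^jQ\le CB\int\sup_Ig_\gamma\,d\gamma\le\frac{CB}{\theta^2}\int_{-\theta}^{\theta}\int_{I'}\mathcal T_y^j1\,d\omega\,dy.
$$

By Eq. (11), the right side is summable in $j$, so it tends to zero. Hence $Q=\sum_i\mathcal T^i\mathcal R$ almost everywhere.

Again by Eq. (11), this series converges absolutely in $|\operatorname{Im}z|<\theta$, with partial sums bounded by $CBb/\theta$. Therefore $S_x=R+TQ$ is analytic in this strip and bounded there by $CnB^7/\varepsilon^2$.

Finally, if $\psi$ is the indicator of a bin, then $c(\tau)=\int e^{i\omega\tau}\hat\psi(\omega)\hat\psi(-\omega)S_x(\omega)\,d\omega/2\pi$. We shift the contour to $\operatorname{Im}z=\theta/2$ and use Plancherel's identity. Since $1/\theta=CB^3/\varepsilon$, Eq. (4) follows. ∎

## III. Generalized Linear Model Neurons

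### A. Neuron dynamics

Given its input, the neuron fires as a Poisson process with a square-integrable intensity $\lambda(t)$. We assume $\nu^\alpha>0$ and

$$
s^\alpha:=D^\alpha+\sum_\beta G^{\alpha\beta}\nu^\beta>0.
$$

Let $\Gamma(\tau)$ be the covariance of $\lambda-\nu_\zeta$. This is the smooth part of the spike-train autocorrelation with its plateau subtracted, and $S_x=\nu+\hat\Gamma$. If $\Gamma(0)>0$, the intrinsic timescale of [5] is $\tau_c=\int_0^\infty|\Gamma(\tau)|\,d\tau/\Gamma(0)$. We measure the variability of the network by

$$
v=\max_\alpha\frac{\Gamma^\alpha(0)}{\nu^\alpha},\qquad F=\max_\alpha\frac{S_x^\alpha(0)}{\nu^\alpha}.
$$

Thus $F$ is the largest long-window Fano factor. If the intensity never exceeds $\lambda_{\max}$, then $v\le\lambda_{\max}$ for every connectivity.

**Corollary 1.** *If $\lambda(t)$ is an arbitrary time-invariant functional of the input during $[t-m,t]$, then every stationary solution has $\tau_\infty\le Cm(1+mv)^3$.*

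**Proof.** Condition (A1) holds with $n=\nu$. Both norms in Eq. (3) are at most $\sqrt{m\nu(1+mv)}$, and the second vanishes for $t\ge m$. Thus (A2) holds with $B=e^2(1+mv)$. The Poisson noise $x-\lambda$ is orthogonal to all functions of the input, so $W\ge\nu+sA$. This is (A3) with $\varepsilon=1$. ∎

### B. Exponential filter: optimal bounds

We now take $\lambda=\phi^\alpha(V)$ with $V=\kappa^\alpha*\eta$ and $\kappa^\alpha(t)=\Theta(t)e^{-t/\tau_{\rm m}^\alpha}$. The nonlinearities $\phi^\alpha$ are nonnegative and nondecreasing, but otherwise arbitrary. Let $\tau_{\rm m}=\max_\alpha\tau_{\rm m}^\alpha$.

**Theorem 2.** *For every stationary solution of this model and every population, $e^{\tau/\tau_*}\Gamma(\tau)$ is nonnegative and nonincreasing on $\tau\ge0$, where*

$$
\tau_*=\tau_{\rm m}\Big(v\tau_{\rm m}+\sqrt{1+v^2\tau_{\rm m}^2}\Big). \tag{12}
$$

*Moreover,*

$$
\tau_c\le\tau_*,\qquad\tau_\infty\le\tau_*,\qquad\tau_\infty\le\tau_{\rm m}\sqrt F. \tag{13}
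$$

*These bounds are optimal. For each $v_0>0$ there is a sequence of one-population solutions with $v\to v_0$ along which all three become equalities in the limit.*

**Proof.** Let $\Delta^\alpha$ be the covariance of $\kappa^\alpha*\xi^\alpha$. It has a spectral density, so it vanishes at infinity. Mehler's formula, applied for fixed $\zeta$ and then averaged, gives

$$
\Gamma=\Psi(\Delta),\qquad\Psi(u)=\sum_{k\ge1}a_ku^k,\qquad a_k\ge0,
$$

for $|u|\le\Delta(0)$. With $\tilde\kappa^\alpha(t)=\frac12\tau_{\rm m}^\alpha e^{-|t|/\tau_{\rm m}^\alpha}$ and $q=\sum_ka_k\Delta^{k-1}$, Eq. (2) takes the form

$$
\Delta=s\tilde\kappa+\mathcal L\Delta,\qquad(\mathcal Lf)^\alpha=\tilde\kappa^\alpha*\sum_\beta G^{\alpha\beta}q^\beta f^\beta. \tag{14}
$$

*Step 1: The loop gain is below one.* Let $\varrho$ be the spectral radius of the nonnegative matrix $M^{\alpha\beta}=(\tau_{\rm m}^\alpha)^2G^{\alpha\beta}a_1^\beta$, and let $l\ge0$ be a corresponding left eigenvector. Powers of $\Delta$ are positive definite, so $\hat\Gamma\ge a_1\hat\Delta$. The Fourier transform of Eq. (14) then gives

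$$
(1-\varrho+\omega^2\tau_{\rm m}^2)\;l\cdot\hat\Delta(\omega)\ge\sum_\alpha l^\alpha(\tau_{\rm m}^\alpha)^2s^\alpha>0.
$$

If $\varrho\ge1$, then $l\cdot\hat\Delta$ is not integrable at zero, which is impossible. Hence $\varrho<1$. In Appendix B we deduce the following from this fact.

**Lemma 2.** *The functions $\Delta_j=\sum_{i=0}^j\mathcal L^i(s\tilde\kappa)$ increase to $\Delta$. Both $\Delta$ and $q$ are nonnegative and nonincreasing on $[0,\infty)$.*

*Step 2: Each synaptic step preserves the decay rate.* The rate $r=1/\tau_*$ solves $r^2+2vr=\tau_{\rm m}^{-2}$. Call an even, continuous function $f\ge0$ *fast* if $e^{rt}f(t)$ is nonincreasing for $t\ge0$. The function $\Delta_0=s\tilde\kappa$ is fast.

Suppose that $\Delta_j$ is fast in all populations. Fix $\alpha$ and abbreviate $\tau_0=\tau_{\rm m}^\alpha$. By Lemma 2, $f=\sum_\beta G^{\alpha\beta}q^\beta\Delta_j^\beta$ is fast, and

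$$
f(0)\le\sum_\beta G^{\alpha\beta}\Gamma^\beta(0)\le vs.
$$

For $h=\Delta_{j+1}^\alpha=s\tilde\kappa+\tilde\kappa*f$ we obtain

$$
h'(0+)=-\frac s2,\qquad h(0)\le\frac{s\tau_0}2+\frac{vs\tau_0^2}{1+r\tau_0}.
$$

Consequently $y=h'+rh$ satisfies

$$
y(0+)\le\frac s2\,\frac{\tau_0^2(r^2+2vr)-1}{1+r\tau_0}\le0.
$$

Also $y(\infty)=0$, and on $t>0$ we have $y-\tau_0^2y''=\tau_0^2(f'+rf)\le0$ in the sense of distributions. On a maximal interval where $y>0$, the function $y$ would thus be convex with zero boundary values, which is impossible. Hence $y\le0$, and $h$ is fast.

In the limit, $\Delta$ and $\Gamma=q\Delta$ are fast. This proves the first assertion and the first two bounds in Eq. (13).

*Step 3: The Fano factor bounds the loop gain.* We have $a_1^\beta\hat\Delta^\beta(0)\le\hat\Gamma^\beta(0)\le(1-1/F)S_x^\beta(0)$, and $\hat\Delta^\alpha(0)=(\tau_{\rm m}^\alpha)^2S_\xi^\alpha(0)>0$. By Eq. (2), $M\hat\Delta(0)\le(1-1/F)\hat\Delta(0)$. Therefore $\varrho\le1-1/F$.

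Take any $r>0$ with $r^2\tau_{\rm m}^2<1/F$. Choose $\bar a^\beta>a_1^\beta$ such that the matrix $\bar M$ formed with $\bar a$ has spectral radius below $1-r^2\tau_{\rm m}^2$. Since $q\le\bar a$ outside a bounded interval, Eq. (14) gives

$$
\Delta\le\text{const}\cdot e^{-r|t|}+\tilde\kappa*G\bar a\Delta.
$$

We iterate this inequality, using $\tilde\kappa^\alpha*e^{-r|t|}\le(\tau_{\rm m}^\alpha)^2(1-r^2\tau_{\rm m}^2)^{-1}e^{-r|t|}$. The resulting series converges, and the remainder is at most $\bar M^j\Delta(0)\to0$. Thus $\Delta$ and $\Gamma$ are $O(e^{-r|t|})$, which proves the third bound.

Optimality is proved in Appendix C. ∎

### C. Consequences for long timescales

For the error function network of [5], $\lambda_{\max}\tau_{\rm m}=5$. Equation (12) shows that no block structure built from these neurons exceeds $10.1\,\tau_{\rm m}$. The simulated example in [5] has a timescale near $2\tau_{\rm m}$ and a low-frequency spectrum above $4\nu$, in agreement with Eq. (13).

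For realistic variability the restriction is much stronger. Take $\tau_{\rm m}=20$ ms. If all Fano factors are at most 4, then $\tau_\infty\le40$ ms. An asymptotic timescale of 200 ms requires a Fano factor of at least 100 in some population.

## IV. Leaky Integrate-and-Fire Neurons

### A. Neuron dynamics

We measure time in units of the membrane time constant and place the reset at 0 and the threshold at 1. With instantaneous synapses and no refractory period,

$$
dV=-V\,dt+\eta(dt)-x(dt), \tag{15}
$$

where a spike occurs whenever $V$ reaches 1. This neuron has no noise of its own.

**Theorem 3.** *For every $L\ge1$ there is a constant $C_L$ with the following property. Consider a stationary solution with any number of populations of neurons (15) such that, for all $\alpha$,*

$$
\sum_\beta G^{\alpha\beta}\le L,\quad D^\alpha\le L,\quad|\mu^\alpha|\le L,\quad\nu^\alpha\le L,\quad S_\xi^\alpha\ge1/L.
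$$

*Then in every population $S_x/\nu\le C_L$ and, for bins of length at most one, $|c(\tau)|\le C_Le^{-|\tau|/C_L}$.*

Any solution whose input spectra are bounded away from zero satisfies the hypotheses for some $L$. In particular, if all populations receive external Poisson input, correlations decay exponentially at every coupling strength at which a stationary solution exists.

For the proof we verify the conditions of Theorem 1. Condition (A1) holds with $n^\alpha=L^{-2}$ and $s^\alpha=\max(D^\alpha,1/L)\in[1/L,L]$. Below, $C_L$ may change from line to line.

### B. Free voltage and spike counts

Let $\kappa(t)=\Theta(t)e^{-t}$. Write $u=\kappa*\eta$ for the free voltage and $y=\kappa*x$ for the filtered spike train. By stationarity, $V=u-y$. Since $V\le1$,

$$
\nu=\langle y\rangle\ge\langle(u-1)^+\rangle.
$$

The variable $u$ is Gaussian with mean $\mu$ and variance at least $s/2$. It follows that $\operatorname{Var}u\le C_L$ and $\nu\ge1/C_L$.

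Equations (1) and (2) give $\operatorname{Var}u^\alpha=D^\alpha/2+\sum_\beta G^{\alpha\beta}\langle(y^\beta)^2\rangle$. The number of spikes in $[t-1,t]$ is at most $e\,y(t)$. Hence $\|\xi(\psi)\|\le C_L$ whenever $|\psi|\le1$ is supported on a unit interval. Taking for $\psi$ a complex exponential gives $\int_{\omega-1}^{\omega+1}S_\xi\le C_L$.

This implies $\|u(t)-u(0)\|^2\le C_L|t|$. By Kolmogorov's continuity theorem, $u$ is continuous and $\sup_{[0,1]}|u|$ has an eighth moment of at most $C_L$. The same holds for $\kappa*\xi_c$.

If the last spike before $t$ occurred at $t_0$, then $y(t_0)=u(t_0)$, and so $y(t)=e^{-(t-t_0)}u(t_0)$. Therefore

$$
0\le y(t)\le\sum_{j\ge0}e^{-j}\sup_{[t-j-1,\,t-j]}|u|.
$$

The eighth moments of $V$ and of the count in a unit interval are thus at most $C_L$.

### C. Single-neuron memory

The neuron forgets its state at a rate that does not depend on the colored input.

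**Lemma 3.** *Drive Eq. (15) with $dI+w(dt)$, where $I$ is any continuous path and $w$ is white noise of intensity $s\in[1/L,L]$. Solutions with initial values $V_0,\tilde V_0<1$ can be coupled such that they agree from time $t$ on, except with probability at most*

$$
P_t=\min\big\{1,\;C_L(1+|V_0-\tilde V_0|)e^{-t/C_L}\big\}.
$$

The proof is in Appendix D. Doeblin-type arguments for LIF models have been used before [21]. What we need here is uniformity in $I$.

Condition on $\mathcal G$, and let $\tilde V_0$ be a conditionally independent copy of the stationary voltage $V_0$. Let $\psi$ be as in Eq. (3), and let $N$ be the count in $[t,t+m]$. By Lemma 3 and the Cauchy–Schwarz inequality, the conditional means of $x(\psi)$ for the two initial values differ by at most $\sqrt{P_t}$ times the sum of the two conditional $L^2$ norms of $N$. Averaging over $\tilde V_0$ and applying Cauchy–Schwarz once more,

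$$
\big\|\mathbb E[x(\psi)|\mathcal F_0]-\mathbb E[x(\psi)|\mathcal G]\big\|\le2\langle N^4\rangle^{1/4}\langle P_t\rangle^{1/4}.
$$

The first norm in Eq. (3) is at most $\|N\|$. Thus (A2) holds with $m\ge1$ and $B$ depending only on $L$.

The same estimates apply to the spike train $x\,1_{|\zeta|>Z}$, with $N$ replaced by $N1_{|\zeta|>Z}$. Its constant $K$ tends to zero as $Z\to\infty$, uniformly for given $L$. By Lemma 1, we can therefore fix $Z=Z(L)$ such that

$$
s\big\langle|\chi_\zeta(\omega)|^2\,1_{|\zeta|>Z}\big\rangle\le n/4\quad\text{for all }\omega. \tag{16}
$$

### D. Distortion caused by the leak

While the neuron is silent, it retains a single weighted average of its input. All other components are lost, and so the neuron cannot act as a linear filter at any frequency.

**Lemma 4.** *Let $p_\zeta$ be the probability, given $\zeta$, of no spike in a unit interval. For all $\omega$,*

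$$
W(\omega)-sA(\omega)\ge\frac sC\big\langle|\chi_\zeta(\omega)|^2p_\zeta^3\big\rangle. \tag{17}
$$

**Proof.** The function $W-sA$ is the spectrum of $x-\mathbb E[x|\mathcal G]$ after subtraction of the linear response to $w$. By Lemma 1 it is bounded and continuous, and so is $\chi_\zeta$ in mean square. Put $\psi=e^{-i\omega t}1_{(0,J]}$ with $J$ an integer. Fejér's theorem gives

$$
W(\omega)-sA(\omega)=\lim_{J\to\infty}\frac1J\big\|x(\psi)-\mathbb E[x(\psi)|\mathcal G]-\chi_\zeta(\omega)w(\psi)\big\|^2. \tag{18}
$$

We reveal $\mathcal F_0$ and then go through the intervals $(j,j+1]$ in order. For each, we reveal $Y_j=\int_j^{j+1}e^{t-j}w(dt)$ and whether the neuron is silent. If it is not silent, we also reveal all of $w$ in that interval. Call the resulting $\sigma$-field $\mathcal H$.

In a silent interval, $V(j+1)$ is determined by $V(j)$, $Y_j$, and $\mathcal G$. Hence $\mathcal H$ determines all spikes in $(0,J]$. The squared norm in Eq. (18) is therefore at least

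$$
\big\langle|\chi_\zeta(\omega)|^2\operatorname{Var}(w(\psi)\,|\,\mathcal H)\big\rangle.
$$

Each piece of revealed data depends only on earlier revealed data and on fresh noise. Given $\mathcal H$, the noises in different intervals are thus independent, and their variances add.

Given $Y_j$ alone, the contribution of the $j$th interval to $w(\psi)$ is Gaussian with variance

$$
s\left(1-\frac{\big|\int_0^1e^{(1-i\omega)t}dt\big|^2}{\int_0^1e^{2t}dt}\right)\ge s\,\frac{3-e}{e+1}. \tag{19}
$$

Its real or its imaginary part carries at least half of this variance.

Let $q_j$ be the probability of silence given $Y_j$ and the earlier data. Conditioning on silence multiplies the density of that part by at most $1/q_j$. A density bounded by $H$ has variance at least $1/(12H^2)$, so a silent interval contributes at least $sq_j^2/C$. Averaging given $\zeta$ yields $s\,\mathbb E[q_j^3|\zeta]/C$, which is at least $sp_\zeta^3/C$ by Jensen's inequality. Summing over $j$ proves Eq. (17). ∎

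**Proof of Theorem 3.** It remains to check (A3). Since $V\le u$, the neuron is silent while $u=\zeta+\kappa*\xi_c+\kappa*w$ stays below threshold. With probability at least $1/2$, the second term is at most $C_L$ throughout a unit interval. The third term is an independent stationary Ornstein–Uhlenbeck process with $s\ge1/L$. It stays below any fixed level during that interval with a positive probability. Hence $p_\zeta\ge1/C_L$ for $|\zeta|\le Z$.

If $sA(\omega)\ge n/2$, Eqs. (16) and (17) now give $W(\omega)-sA(\omega)\ge n/C_L$. Thus (A3) holds with $\varepsilon=1/C_L$. Theorem 1 and the bound $\nu\ge1/C_L$ complete the proof. ∎

The leak enters through Eq. (19). Without it, the weight $e^t$ is replaced by 1, and the variance vanishes at $\omega=0$. This is the frequency at which networks of perfect integrators develop their divergence [15].

## V. Discussion

We derived upper bounds on intrinsic timescales that hold for all block structures at once. They share one mechanism. Spikes inject white noise into every recurrent loop, and a loop with gain near one amplifies it. A neuron with short memory cannot confine this amplification to a narrow band, so a long timescale forces large fluctuations of the spike counts. Noiseless rate networks escape the argument because they lack the white floor.

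For GLM neurons with exponential filters and monotone nonlinearities, this confirms the suggestion of [5] that spiking noise limits the timescale, and Theorem 2 gives the exact limit at given variability. A single population already attains the bounds asymptotically, at high rates. At given $v$ or $F$, layers, areas, and hierarchies therefore cannot push the timescale beyond what one population can approach.

If all populations have moderate Fano factors, timescales such as those in [1] need an ingredient from outside this model class. Candidates are slow cellular or synaptic variables, slow external input, correlations between reciprocal connections [22], and collective fluctuations such as switching between assemblies [23].

Our results have several limits. We take the DMFT as given and do not treat finite networks, nonstationary states, or spectra with a singular part beyond the static one. Apart from the examples in Appendix C, we do not address existence, uniqueness, or stability of solutions. We do not claim that the exponents in Theorem 1 are optimal, and the constant in Theorem 3 is not a practical estimate. Theorem 3 excludes a diverging timescale, but it does not exclude jumps between coexisting solutions.

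Finally, the LIF neurons of [5] have synaptic filtering and a refractory period. We have not verified the conditions of Theorem 1 in that case. Doing so, possibly with a weaker form of (A2), and deriving the white floor in the absence of external noise are the natural next problems.

## Appendix

### A. Spectral representation of a nonlinear neuron

Here we prove Lemma 1. Fix $\omega_0$ and let $\psi_0=e^{-i\omega_0t}1_{[0,1]}$. Its transform satisfies $|\hat\psi_0(z)|\ge1/C$ for $|\operatorname{Re}z-\omega_0|\le1$ and $|\operatorname{Im}z|\le1$. The first inequality in Eq. (3) therefore gives $\int_{\omega_0-1}^{\omega_0+1}S_x\le CK^2$.

#### 1. Variability under frozen colored input

Apply $x-\mathbb E[x|\mathcal G]$ to $\psi_0(\cdot-t)$ and call the result $Y_t$. This process is stationary with $\|Y_t\|\le K$, and $Y_{-1}$ is $\mathcal F_0$-measurable. By Eq. (3), its covariance at lag $t$ is at most $K^2e^{1-|t|}$ in modulus.

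Its spectrum $|\hat\psi_0|^2W$ is thus analytic in $|\operatorname{Im}z|<1$ and bounded by $CK^2$ for $|\operatorname{Im}z|\le1/2$. Dividing by $\hat\psi_0(z)\overline{\hat\psi_0(\bar z)}$ and varying $\omega_0$ proves the analyticity of $W$ and its bound.

#### 2. Wiener–Itô expansion

Write $\xi(\psi)=\int\hat\psi\,dZ$ with the random spectral measure $Z$. We use the following facts [18]:

- Every square-integrable functional of $\xi$ is an orthogonal sum of multiple integrals $\frac1{k!}\int f_k\,dZ^{\otimes k}$ with unique symmetric kernels.
- The $k$th term has squared norm $\frac1{k!}\int|f_k|^2\prod_jS_\xi(\omega_j)\,d\omega_j/2\pi$.
- A time shift by $t$ multiplies $f_k$ by $e^{it(\omega_1+\dots+\omega_k)}$.

For fixed $\zeta$, let $f_k^\psi$ be the kernels of $\mathbb E[x(\psi)|\zeta,\xi]$. The last fact gives $f_k^{\psi*\psi'}=\hat\psi f_k^{\psi'}=\hat\psi'f_k^\psi$, where the transforms are evaluated at $\omega_1+\dots+\omega_k$. Hence $f_k^\psi=\hat\psi f_k$ with $f_k$ independent of $\psi$.

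Now insert $Z=Z_w+Z_c$ and sort the terms by the number of factors $Z_w$. Terms with different numbers are orthogonal. We define

$$
p=(\zeta,k,\omega_2,\dots,\omega_k),\qquad k_p=k,\qquad\Omega_p=\omega_2+\dots+\omega_k,
$$

$$
\rho(dp)=\frac{\mathbb P(d\zeta)}{(k-1)!}\prod_{j=2}^kS_c(\omega_j)\frac{d\omega_j}{2\pi},\qquad
\chi_p(\omega)=f_k(\omega-\Omega_p,\omega_2,\dots,\omega_k;\zeta).
$$

The terms with $k\ge1$ and no factor $Z_w$ sum to $\mathbb E[x|\mathcal G]-\nu_\zeta$. Their spectrum is the integral in Eq. (5). They are orthogonal to $x-\mathbb E[x|\mathcal G]$, so Eq. (5) follows.

The terms with exactly one factor $Z_w$ have the spectrum $s\int|\chi_p|^2d\rho$. They form the projection of $x-\mathbb E[x|\mathcal G]$ onto a shift-invariant subspace, so this spectrum is at most $W$. For $k=1$ we have $\chi_p=\chi_\zeta$. This proves Eq. (6).

#### 3. Analyticity of the filters

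The same kernels govern the response to white and to colored input. We can therefore control them through the white noise alone.

For $\psi=\psi_0$, the terms with one factor $Z_w$ can be written as $\int h(t)\,w(dt)$ with a $\mathcal G$-measurable integrand. Define $d_p$ by $\hat d_p=\hat\psi_0\chi_p$. The kernels of $h(t)$ with respect to $Z_c$ are $e^{i\Omega_pt}d_p(t)$, so $\|h(t)\|^2=\int|d_p(t)|^2\rho(dp)$.

For an interval $I$, the variable $\int_Ih\,dw$ is the orthogonal projection of $x(\psi_0)$ onto the stochastic integrals over $I$ with $\mathcal G$-measurable integrands. All such integrals have mean zero given $\mathcal G$. We use three choices of $I$:

- For $I=(1,\infty)$, the projection vanishes by causality.
- For $I=\mathbb R$, its norm is at most $K$.
- For $I=(-\infty,-t]$ with $t\ge0$, the integrals are $\mathcal F_{-t}$-measurable, so Eq. (3) bounds its norm by $Ke^{-t}$.

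For every $a<1$, it follows that

$$
s\iint e^{2a|t|}|d_p(t)|^2\,dt\,\rho(dp)\le C_aK^2.
$$

Hence $\hat d_p$ is analytic in $|\operatorname{Im}z|<1$ for almost all $p$. The Cauchy–Schwarz inequality with $a=3/4$ gives $s\int\sup_{|\operatorname{Im}z|\le1/2}|\hat d_p(z)|^2\rho(dp)\le CK^2$.

Division by $\hat\psi_0$ continues $\chi_p$ analytically to $|\operatorname{Re}z-\omega_0|<1$, $|\operatorname{Im}z|<1$, and gives the bound on $\chi_p^*(\omega_0)$. The continuations for different $\omega_0$ agree almost everywhere on the real axis, so they fit together. ∎

### B. Positivity and monotonicity of the GLM autocorrelation

Here we prove Lemma 2. Since $\varrho<1$, we can choose $\bar a^\beta>a_1^\beta$ such that the matrix $\bar M$ formed with $\bar a$ still has spectral radius below one. This gives a maximum principle: for bounded $z\ge0$,

$$
z\le\tilde\kappa*G\bar az\quad\Longrightarrow\quad z=0. \tag{B1}
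$$

Indeed, the vector of suprema of $z$ is bounded by $\bar M$ times itself. Fix $T>0$ such that $\Psi'(|\Delta(t)|)\le\bar a$ for $|t|\ge T$ in all populations. Then also $q(t)\le\bar a$ there.

#### 1. Positivity

By Slepian's inequality [24], nondecreasing functions of two jointly Gaussian variables have a covariance that is zero or has the sign of the Gaussian covariance. Hence $q\ge0$. The function $q$ is also positive definite. Thus $\mathcal L$ preserves both nonnegativity and positive definiteness.

Both $\Delta_j$ and $\Delta-\Delta_j=\mathcal L^{j+1}\Delta$ are positive definite, so $\Delta_j(t)\le\Delta_j(0)\le\Delta(0)$. The $\Delta_j$ therefore increase to a bounded solution $\Delta_*\ge s\tilde\kappa>0$ of $\Delta_*=s\tilde\kappa+\mathcal L\Delta_*$.

The difference $H=|\Delta-\Delta_*|$ satisfies $H\le\mathcal LH$. Let $\gamma$ be the supremum of $H/\Delta_*$ over $|t|\le T$ and all populations. The function $z=(H-\gamma\Delta_*)^+$ vanishes on $[-T,T]$ and satisfies $z\le\mathcal Lz$. By Eq. (B1), $z=0$. Consequently

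$$
H\le\gamma\mathcal L\Delta_*=\gamma(\Delta_*-s\tilde\kappa).
$$

This contradicts the definition of $\gamma$ unless $\gamma=0$. Thus $H=0$ and $\Delta=\Delta_*$.

#### 2. Monotonicity

We use the method of moving planes [25]. For $0<\ell\le t$, set $z_\ell(t)=\Delta(2\ell-t)-\Delta(t)$. Reflecting Eq. (14) about $\ell$ gives

$$
z_\ell(t)=s\,k_\ell(t,2\ell)+\int_\ell^\infty k_\ell(t,t')\,G\big[\Gamma(2\ell-t')-\Gamma(t')\big]\,dt', \tag{B2}
$$

where $k_\ell(t,t')=\tilde\kappa(t-t')-\tilde\kappa(t+t'-2\ell)$ lies between $0$ and $\tilde\kappa(t-t')$.

Call $\ell$ *good* if $z_\ell(t)\ge0$ for $\ell\le t\le T$ in all populations. Every $\ell\ge T$ is good, and the set of good values is closed in $(0,\infty)$.

Let $\ell$ be good. Where $z_\ell(t')\ge0$, the bracket in Eq. (B2) is nonnegative. Where $z_\ell(t')<0$, we have $t'>T$ and $0\le\Delta(2\ell-t')<\Delta(t')$, so the bracket is at least $\bar az_\ell(t')$. The negative part of $z_\ell$, extended by zero to $t<\ell$, thus satisfies the hypothesis of Eq. (B1) and vanishes. Equation (B2) now yields $z_\ell(t)\ge s\,k_\ell(t,2\ell)$ for all $t\ge\ell$.

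It follows that $z_\ell(t)/(t-\ell)$ is strictly positive, including its limit at $t=\ell$. This quotient is jointly continuous in $(\ell,t)$, because $\Delta$ is continuous everywhere and continuously differentiable away from zero. The set of good values is therefore also open.

Hence all $\ell>0$ are good. It follows that $\Delta$ decreases on $[0,\infty)$ and that $q$ is nonincreasing there. ∎

### C. Solutions that attain the GLM bounds

Take one population with $\tau_{\rm m}=1$, $D=0$, and $\phi(V)=\max(V,0)$. For a standard normal variable $Y$, let $e_j=\langle(h+Y)^j\Theta(h+Y)\rangle$. The ratio $e_0/e_2$ equals 1 at $h=0$ and tends to 0 as $h\to\infty$. Given $r\in(0,1)$, we can thus choose $h$ with $e_0/e_2=1-r^2$.

Let $\zeta$ have mean $h\Sigma$ and variance $\Sigma^2$. Compute $\nu_\zeta$ and $\Psi$ for a trial dynamic variance $d\Sigma$. Equation (1) then holds with $G=\Sigma^2/\langle\nu_\zeta^2\rangle$ and a suitable $\mu_{\rm ext}$.

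The derivative $\Psi'(u)$ is the probability that two voltages with common $\zeta$ and dynamic covariance $u$ are both positive. As $\Sigma\to\infty$, locally uniformly in $d>0$,

$$
\nu/\Sigma\to e_1,\qquad G\to1/e_2,\qquad\Psi'\to e_0\ \text{ uniformly on }[0,d\Sigma].
$$

Extend $\Psi$ by its tangent beyond $d\Sigma$. For large $\Sigma$, the map $\Delta\mapsto G\nu\tilde\kappa+\tilde\kappa*G\Psi(\Delta)$ is a monotone contraction on bounded nonnegative functions. Its fixed point depends continuously on $d$. Comparison with the linear equations shows that it lies between two functions of the form

$$
\frac{G\nu}{2r_\pm}e^{-r_\pm|t|},\qquad r_\pm\to r.
$$

By the intermediate value theorem, there is $d\to e_1/(2re_2)$ with $\Delta(0)=d\Sigma$.

For this $d$, the iterates starting from zero increase to $\Delta$, so their values at the origin are at most $d\Sigma$. By induction they are positive definite and never use the extension of $\Psi$. Hence $\Delta$ is an integrable covariance and defines a stationary solution.

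Along this sequence, $\tau_c$ and $\tau_\infty$ tend to $1/r$, while

$$
v\to\frac{1-r^2}{2r},\qquad F\to\frac1{r^2}.
$$

In the limit $r^2+2vr=1$, so $\tau_*\to1/r$ as well. As $r$ runs through $(0,1)$, the limit of $v$ takes every positive value. ∎

### D. Coupling of two LIF neurons

Here we prove Lemma 3. Let $X=V-\tilde V$. If $V$ spikes alone, then $X>0$ beforehand and $X$ decreases by one. If $\tilde V$ spikes alone, then $X<0$ beforehand and $X$ increases by one. Spikes therefore never increase $\max(1,|X|)$, and while $|X|>1$ both spikes and leak reduce $|X|$. This has two consequences:

- With identical noises, $|X(t)|\le\max(1,e^{-t}|X(0)|)$.
- With arbitrarily coupled noises, $|X(t)|$ exceeds $\max(1,|X(0)|)$ by at most the oscillation of $\int(w-\tilde w)$ on $[0,t]$.

#### 1. One attempt

Suppose $|X|\le1$, and label the neurons such that $-1\le X\le0$. For two time units, drive $V$ with $w=\tilde w+X+\sigma$, where $\sigma$ is a control. Between spikes, $X$ then moves with velocity $\sigma$.

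During the first time unit, take $\sigma=-1$ until $X$ is an integer, and $\sigma=0$ afterward. Spikes do not change $X$ modulo 1, and they map nonintegers in $(-1,1)$ to nonintegers in $(-1,1)$. At time 1 we thus have $X=0$ or $X=-1$.

If $X=0$, the neurons have merged and we keep $\sigma=0$. If $X=-1$, there are two strategies for the second time unit:

1. Keep $\sigma=0$. If $\tilde V$ spikes, it is reset to 0 at a moment when $V=0$, and the neurons merge.
2. Take $\sigma=1$. If $\tilde V$ does not spike, neither does $V\le\tilde V$, and $X$ reaches 0 at time 2.

The path of $\tilde V$ does not depend on the strategy. For every realization of $\tilde w$, at least one strategy therefore succeeds. Under both, $|X|\le1$, so the added drift is adapted and at most 2 in modulus.

We turn the controls into a coupling with Girsanov's theorem, a standard device [26]. Let $\mathcal E_i$ be the density under which the input $w$ of strategy $i$ is white noise of intensity $s$. Weight the law of $(w,\tilde w)$ by $\min(1,\mathcal E_i)$. Both marginals of this measure are dominated by the white-noise law.

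The same holds for the average over the two strategies, which can thus be completed to a coupling of two white noises. Under it, the neurons merge with probability at least $\frac12\langle\min(1,\mathcal E_1,\mathcal E_2)\rangle$. Since $\langle|\ln\mathcal E_i|\rangle\le C_L$, Jensen's inequality bounds this from below by a constant $p_L>0$.

#### 2. Repeated attempts

We alternate between waiting with identical noises for the time $\ln^+|X|$, after which $|X|\le1$, and making an attempt. Once the neurons have merged, we use identical noises.

After any attempt, the conditional mean of $|X|$ is at most $C_L$. The duration $\ell$ of an attempt and the subsequent wait therefore satisfies $\mathbb E\,e^\ell\le C_L$, given the past. Hölder's inequality gives

$$
\mathbb E\big[e^{a\ell}\,1_{\rm failure}\big]\le C_L^{\,a}(1-p_L)^{1-a}<1
$$

for a sufficiently small $a=a(L)\in(0,1)$. Summing over the number of attempts, the merging time $T$ obeys $\mathbb E\,e^{aT}\le C_L(1+|V_0-\tilde V_0|)$. Markov's inequality completes the proof. ∎

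## References

1. J. D. Murray et al., Nat. Neurosci. **17**, 1661 (2014).
2. R. Chaudhuri, K. Knoblauch, M.-A. Gariel, H. Kennedy, and X.-J. Wang, Neuron **88**, 419 (2015).
3. R. Zeraati, A. Levina, J. H. Macke, and R. Gao, arXiv:2409.02684.
4. H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).
5. A. van Meegen and S. J. van Albada, *A Microscopic Theory of Intrinsic Timescales in Spiking Neural Networks*, arXiv:1909.01908.
6. C. Keup, T. Kühn, D. Dahmen, and M. Helias, Phys. Rev. X **11**, 021064 (2021).
7. J. A. Hertz, G. Grinstein, and S. A. Solla, AIP Conf. Proc. **151**, 212 (1986).
8. A. Crisanti and H. Sompolinsky, Phys. Rev. A **36**, 4922 (1987).
9. J. Kadmon and H. Sompolinsky, Phys. Rev. X **5**, 041030 (2015).
10. J. Schuecker, S. Goedeke, and M. Helias, Phys. Rev. X **8**, 041029 (2018).
11. S. Ostojic, Nat. Neurosci. **17**, 594 (2014).
12. R. Engelken, F. Farkhooi, D. Hansel, C. van Vreeswijk, and F. Wolf, F1000Research **5**, 2043 (2016).
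13. O. Harish and D. Hansel, PLoS Comput. Biol. **11**, e1004266 (2015).
14. F. Mastrogiuseppe and S. Ostojic, PLoS Comput. Biol. **13**, e1005498 (2017).
15. S. Wieland, D. Bernardi, T. Schwalger, and B. Lindner, Phys. Rev. E **92**, 040901 (2015).
16. B. Dummer, S. Wieland, and B. Lindner, Front. Comput. Neurosci. **8**, 104 (2014).
17. S. Vellmer and B. Lindner, Phys. Rev. Research **1**, 023024 (2019).
18. R. L. Dobrushin, Ann. Probab. **7**, 1 (1979); P. Major, *Multiple Wiener–Itô Integrals*, Lecture Notes in Mathematics 849 (Springer, 1981).
19. A. J. Wakhloo and S. Mizera, arXiv:2611.21592.
20. J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).
21. G. Dumont and P. Gabriel, arXiv:1710.05596. For prescribed time-dependent inhibitory input, see the work of Rieutord and Salort discussed in arXiv:2612.25111.
22. D. Martí, N. Brunel, and S. Ostojic, Phys. Rev. E **97**, 062314 (2018).
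23. A. Litwin-Kumar and B. Doiron, Nat. Neurosci. **15**, 1498 (2012).
24. D. Slepian, Bell Syst. Tech. J. **41**, 463 (1962).
25. B. Gidas, W.-M. Ni, and L. Nirenberg, Commun. Math. Phys. **68**, 209 (1979).
26. J. C. Mattingly, Commun. Math. Phys. **230**, 421 (2002).
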